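# The exact condition on the coefficients for convergence of a second order accretive difference inclusion in uniformly convex Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bounded solutions of $u_{i+1}-(1+\theta_i)u_i+\theta_iu_{i-1}\in c_iAu_i+f_i$, where $A$ is $m$-accretive, $\theta_i,c_i>0$, and $(f_i)$ satisfies a weighted summability condition. If the Green kernel determined by the coefficients is not Hilbert–Schmidt, then in a uniformly convex Banach space every bounded solution converges weakly to a zero of $A$. If the kernel is Hilbert–Schmidt, this fails for a rotation of the Euclidean plane. In particular, we answer a question of Djafari Rouhani, Jamshidnezhad and Saeidi. When the kernel is not Hilbert–Schmidt and $\sum\theta_1\cdots\theta_i<\infty$, the convergence is strong and holds in every Banach space.

*Keywords:* second order difference inclusion; $m$-accretive operator; weak convergence; Green kernel; birth and death process.

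## 1. Introduction

Let $A$ be an $m$-accretive operator in a real Banach space $X$, and let $c_i,\theta_i>0$. The problem

$$\begin{cases}u_{i+1}-(1+\theta_i)u_i+\theta_iu_{i-1}\in c_iAu_i+f_i,& i\ge1,\\ u_0=x,\quad \sup_i\|u_i\|<\infty,\end{cases}\tag{1.1}$$

arises by discretizing $p(t)u''+r(t)u'\in Au+f(t)$ on the half-line. We ask for which coefficients its solutions converge to zeros of $A$. Put

$$a_0=1,\quad a_i=\frac1{\theta_1\cdots\theta_i},\quad m_i=a_ic_i,\quad t_0=0,\quad t_i=\sum_{k=0}^{i-1}\frac1{a_k},\quad T=\lim_{i\to\infty}t_i\in(1,\infty].$$

Morosanu [15] proved weak convergence in Hilbert spaces for $\theta_i\equiv1$ and $f_i\equiv0$. Later sufficient conditions in Hilbert spaces can be found in [9,13]. Poffald and Reich [17] and Apreutesei [1] treated Banach spaces with a strongly monotone duality mapping. Jamshidnezhad and Saeidi [10] treated the homogeneous problem in uniformly convex and uniformly smooth spaces, assuming $\sum(a_it_i)^{-1}=\infty$ and $\liminf a_ic_i>0$. More recently, Kohlenbach and Saeidi [14] obtained qualitative and quantitative results by proof mining and studied variants of Pazy's convergence condition.

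The work closest to ours is that of Djafari Rouhani, Jamshidnezhad and Saeidi [8, Theorems 3.4 and 3.10]. They assume that $X$ is uniformly convex and satisfies Opial's condition, that $A^{-1}0\ne\emptyset$, that $T=\infty$, and that $\sum a_it_i\|f_i\|<\infty$. They prove weak convergence in two cases: when all $\theta_i<1$ and $\liminf c_i>0$, and when all $\theta_i\ge1$ and $\liminf a_ic_i>0$. They ask whether $\sum c_i=\infty$, respectively $\sum a_ic_i=\infty$, is enough.

In this paper we find the exact condition. With the convention $1/\infty=0$, define the Green kernel

$$G_{ij}=t_{\min(i,j)}\Big(1-\frac{t_{\max(i,j)}}T\Big).$$

Our hypothesis on the forcing term is

$$\sum_{i\ge1}G_{ii}a_i\|f_i\|<\infty,\tag{F}$$

which is the hypothesis of [8] when $T=\infty$. Our hypothesis on the coefficients is

$$\sum_{i,j\ge1}G_{ij}^2\,m_im_j=\infty,\tag{H}$$

which says that $G$ is not a Hilbert–Schmidt kernel with respect to the weights $m_i$.

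We prove that under (F) and (H) every solution of (1.1) in a uniformly convex space converges weakly to a zero of $A$ (Theorems 3.12 and 3.15). We assume neither Opial's condition, nor smoothness, nor the existence of a zero, and $\theta_i-1$ may change sign. If (H) fails, the conclusion is false for a rotation of the plane with $f_i\equiv0$ (Theorem 4.2). Hence, even in Hilbert spaces, any condition on the coefficients that gives this conclusion for all operators with a zero must imply (H). For constant $\theta_i\ne1$, (H) means $\sum c_i^2=\infty$. For $\theta_i\equiv1$, it allows $c_i=i^{-2}$. The question in [8] has an affirmative answer (Corollary 3.13).

Several ideas in the proof come from earlier work. We estimate $\|u_i-u_j\|$ as a function of two indices, as Crandall and Liggett [7] did for first order schemes. We read the resulting inequality probabilistically, as was done for the Krasnosel'skii–Mann iteration in [2,6]. This leads to two independent birth and death processes, to which we apply the reflection argument of Karlin and McGregor [12]. Closely related criteria for tail triviality and coupling of one-dimensional processes are due to Rösler [22] and Rogers [21]. The passage to weak convergence adapts a lemma of Reich [18], iterated limits as in [5], and Kakutani's averaging argument [11]. The rotation is also the standard example for the condition $\sum\lambda_n^2=\infty$ of Brézis and Lions [3] for products of resolvents.

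## 2. Preliminaries

We write $(\cdot,\cdot)$ for the pairing of $X$ with $X^*$. A functional $x^*$ *norms* $x$ if $\|x^*\|\le1$ and $(x,x^*)=\|x\|$. An operator $A\subseteq X\times X$ is accretive if, whenever $y\in Ax$ and $y'\in Ax'$, some $x^*$ norming $x-x'$ satisfies $(y-y',x^*)\ge0$. It is $m$-accretive if also $I+A$ is onto. The resolvents $J_\lambda=(I+\lambda A)^{-1}$, $\lambda>0$, are then nonexpansive maps on $X$. Throughout, $A$ is $m$-accretive and

$$\rho(x)=\|x-J_1x\|.$$

We have $x-J_1x\in AJ_1x$, and $\rho(x)=0$ if and only if $0\in Ax$.

**Lemma 2.1.** *Let $E$ be a uniformly convex Banach space, $s\in[0,1]$, and $S:E\to E$ nonexpansive.*

1. *If $\|x_k-y_k\|\to d$, $\limsup\|z_k-y_k\|\le sd$ and $\limsup\|z_k-x_k\|\le(1-s)d$, then $z_k-sx_k-(1-s)y_k\to0$.*
2. *The fixed point set of $S$ is convex.*
3. (Browder [4]) *If $x_k\rightharpoonup x$ and $x_k-Sx_k\to0$, then $Sx=x$.*

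Part (1) is trivial if $s(1-s)d=0$. Otherwise it follows by applying uniform convexity to $(z_k-y_k)/(sd)$ and $(x_k-z_k)/((1-s)d)$. Part (2) follows from (1) with constant sequences.

For an ultrafilter $\mathcal U$, the ultrapower $X_{\mathcal U}$ consists of the bounded families $(x_\nu)$, normed by $\lim_{\mathcal U}\|x_\nu\|$, modulo null families. It contains $X$ as the constant families. The moduli of convexity satisfy $\delta_{X_{\mathcal U}}(\epsilon)\ge\delta_X(\epsilon/2)$, so $X_{\mathcal U}$ is uniformly convex if $X$ is. Nonexpansive maps on $X$ extend coordinatewise to $X_{\mathcal U}$, and thus $\rho$ extends too. Let

$$\mathcal Z_{\mathcal U}=\{\zeta\in X_{\mathcal U}:J_1\zeta=\zeta\}.$$

Applying $J_1$ to a representative shows that

$$\text{each }\zeta\in\mathcal Z_{\mathcal U}\text{ has a representative }(z_\nu)\text{ with }y_\nu\in Az_\nu\text{ and }\lim\nolimits_{\mathcal U}\|y_\nu\|=0.\tag{2.1}$$

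For a scalar or vector sequence, put

$$\Delta x_i=a_i(x_{i+1}-x_i)-a_{i-1}(x_i-x_{i-1}),\qquad i\ge1.$$

This is the jump at $t_i$ in the slope of the piecewise affine function taking the values $x_n$ at the points $t_n$. Comparing jumps and endpoint values gives the following formula.

**Lemma 2.2.** *Let $0\le k\le n\le l$, $k<l$, and $\lambda=(t_n-t_k)/(t_l-t_k)$. Then*

$$x_n=(1-\lambda)x_k+\lambda x_l-\sum_{k<i<l}G^{kl}_{ni}\,\Delta x_i,\qquad G^{kl}_{ni}=\frac{(t_{\min(n,i)}-t_k)(t_l-t_{\max(n,i)})}{t_l-t_k}.$$

*Moreover, $\lambda\le t_n/t_l$ and $0\le G^{kl}_{ni}\le G_{ni}\le G_{ii}$.*

We write $W(k,l)=\sum_{k<i<l}G_{ii}m_i$. Since $G_{ij}^2\le G_{ii}G_{jj}$, condition (H) implies

$$\sum_{i\ge1}G_{ii}m_i=\infty.\tag{2.2}$$

For $0<t<T$, define

$$\omega(t)=t,\quad M(t)=\sum_{t_i>t}m_i\quad\text{if }T=\infty;\qquad\quad \omega(t)=T-t,\quad M(t)=\sum_{0<t_i\le t}m_i\quad\text{if }T<\infty.$$

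**Lemma 2.3.** *For every $N\ge0$, (H) is equivalent to $\int_{t_N}^T\omega M^2\,dt=\infty$.*

**Proof.** By Tonelli's theorem,

$$2\int_0^T\omega M^2dt=\sum_{i,j\ge1}\min\{\omega(t_i),\omega(t_j)\}^2m_im_j.$$

The ratio of $G_{ij}$ to this minimum is $1$ if $T=\infty$, and lies in $[1/T,1]$ if $T<\infty$. Finally, $M$ is either identically infinite or bounded on $(0,t_N)$. $\square$

We shall use the continuous time Markov chain on $\{0,1,\dots\}$ that jumps from $i\ge1$ to $i+1$ at rate $a_i/m_i$, from $i\ge1$ to $i-1$ at rate $a_{i-1}/m_i$, and from $0$ to $1$ at rate $1$. We call it *the chain*. Its generator at $i\ge1$ is $m_i^{-1}\Delta$. Conditioning on the first jump and applying Lemma 2.2 gives the following standard facts.

**Lemma 2.4.** *Let $k<n<l$. The chain started at $n$ visits $l$ before $k$ with probability $(t_n-t_k)/(t_l-t_k)$. Its expected time to reach $\{k,l\}$ is $\sum_{k<i<l}G^{kl}_{ni}m_i\le W(k,l)$.*

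Let $\tau_{n,b}$ be the first passage time from $n$ to $b$. We use it only when $n\le b$ or $T=\infty$. In these cases $b$ is almost surely reached after finitely many jumps, so explosion plays no role. If $j$ lies between $n$ and $b$, the strong Markov property shows that $\tau_{n,b}$ is distributed as the sum of independent copies of $\tau_{n,j}$ and $\tau_{j,b}$.

## 3. The nonhomogeneous case

Condition (F) is assumed throughout this section. Since $a_i\theta_i=a_{i-1}$, the inclusion in (1.1) reads

$$\Delta u_i=m_iv_i+a_if_i,\qquad v_i\in Au_i.\tag{3.1}$$

A *solution on $[k,l]$* is a family indexed by $k,\dots,l$ that satisfies (3.1) for $k<i<l$. Put

$$e_i=a_i\|f_i\|,\qquad F_k=\sum_{i>k}G_{ii}e_i,\qquad w^k_n=\sum_{i>k}G_{ni}e_i.$$

Then $0\le w_n^k\le F_k\to0$, and $\Delta w^k_n=-e_n$ for $n>k$. The letter $u$ always denotes a solution of (1.1), and $D=\sup_{i,j}\|u_i-u_j\|$.

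**Lemma 3.1.** *Let $(x_i)$ be a solution on $[k,l]$, and let $n,\lambda$ be as in Lemma 2.2. If $y\in Az$, then*

$$\|x_n-z\|\le(1-\lambda)\|x_k-z\|+\lambda\|x_l-z\|+W(k,l)\|y\|+w^k_n.\tag{3.2}$$

*For $q\in X$ and $k<i<l$,*

$$\Delta\|x_i-J_1q\|\ge m_i\big(\rho(q)-2\|x_i-q\|\big)-e_i.\tag{3.3}$$

**Proof.** For any vector sequence $(g_n)$ and any $x^*$ norming $g_i$,

$$\Delta\|g_i\|\ge(\Delta g_i,x^*).\tag{3.4}$$

By accretivity, some $x^*$ norming $x_i-z$ therefore satisfies $\Delta\|x_i-z\|\ge m_i(y,x^*)-e_i$. Lemma 2.2 now gives (3.2). For $z=J_1q$ and $y=q-z$, we have

$$(y,x^*)=\|x_i-z\|+(q-x_i,x^*)\ge\rho(q)-2\|x_i-q\|,$$

which gives (3.3). $\square$

**Lemma 3.2.** *For $k<l$ there is exactly one solution on $[k,l]$ with prescribed endpoint values. Any two solutions on $[k,l]$ satisfy, with $n,\lambda$ as in Lemma 2.2,*

$$\|x_n-x_n'\|\le(1-\lambda)\|x_k-x'_k\|+\lambda\|x_l-x_l'\|.$$

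**Proof.** Accretivity and (3.4) give $\Delta\|x_i-x'_i\|\ge0$, so the inequality follows from Lemma 2.2. The inclusions are equivalent to

$$x_i=J_{c_i/(1+\theta_i)}\Big(\frac{x_{i+1}+\theta_ix_{i-1}-f_i}{1+\theta_i}\Big),\qquad k<i<l.\tag{3.5}$$

Let $g_i=(t_i-t_k)(t_l-t_i)$. Then $\Delta g_i<0$, that is, $g_{i+1}+\theta_ig_{i-1}<(1+\theta_i)g_i$. Hence the right side of (3.5) is a strict contraction for the norm $\max_{k<i<l}\|x_i\|/g_i$. $\square$

**Remark 3.3.** If $A$ has a zero $p$, then (1.1) is solvable for every $x$ (compare [10,19]). Indeed, let $x^l$ be the solution on $[0,l]$ with endpoint values $x$ and $p$. By (3.2),

$$\|x^l_n-p\|\le B_n:=(1-t_n/T)\|x-p\|+w_n^0.$$

By Lemma 3.2, $\|x_n^l-x_n^{l'}\|\le t_nB_l/t_l$ for $n\le l<l'$. The sequence $(B_l)$ is bounded, and when $T<\infty$ it tends to $0$ by dominated convergence. So $\lim_l x_n^l$ exists for each $n$, and by (3.5) these limits solve (1.1).

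**Lemma 3.4.** *If (2.2) holds and $u_n\to p$ strongly, then $0\in Ap$.*

**Proof.** Suppose $\rho(p)>0$, and choose $N$ with $\|u_i-p\|\le\rho(p)/4$ for $i>N$. By (3.3) and Lemma 2.2,

$$\frac{\rho(p)}2\sum_{N<i<l}G^{Nl}_{ni}m_i\le D+F_0,\qquad N<n<l.$$

Let $l\to\infty$. If $T=\infty$, letting $n\to\infty$ gives $\sum_{i>N}(t_i-t_N)m_i<\infty$. If $T<\infty$, taking $n=N+1$ gives $\sum_{i>N}(T-t_i)m_i<\infty$. Both contradict (2.2). $\square$

The full strength of (H) enters through the next two lemmas. We write $\mathbf i=\sqrt{-1}$.

**Lemma 3.5.** *Assume (H), and let $\alpha\ne0$ be real. Every bounded complex sequence satisfying $\Delta\varphi_n=\mathbf i\alpha m_n\varphi_n$ for all $n>N$ tends to $0$.*

**Proof.** By conjugation we may take $\alpha>0$. Let $\varphi$ be the piecewise affine interpolant on $[t_N,T)$. The function $\bar\varphi\varphi'$ has derivative $|\varphi'|^2$ between nodes, and it jumps by $\mathbf i\alpha m_n|\varphi_n|^2$ at $t_n$. Hence $g=|\varphi|^2$ is $C^1$ and convex, with $g''=2|\varphi'|^2$ almost everywhere. Also $\Theta=\operatorname{Im}(\bar\varphi\varphi')$ is a step function with jumps $\alpha m_n|\varphi_n|^2$.

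Since $g$ is bounded and convex, it has a limit at $T$, and integration by parts gives $\int_{t_N}^T\omega g''dt<\infty$. Therefore $\int_{t_N}^T\omega\Theta^2dt<\infty$.

Suppose the limit of $g$ is positive. After increasing $N$, we have $|\varphi_n|^2\ge c>0$ for $n\ge N$. If $T=\infty$, the monotone function $\Theta$ must tend to $0$, so $-\Theta\ge\alpha cM$. If $T<\infty$, then $\Theta\ge\alpha cM-C$ for a constant $C$. In both cases $\int_{t_N}^T\omega M^2dt<\infty$, contrary to Lemma 2.3. $\square$

For independent copies $\tau,\tau'$ of $\tau_{n,b}$, put $C_{n,b}(K)=\mathbb P(|\tau-\tau'|\le K)$.

**Lemma 3.6.** *Assume (H), and let $K>0$. If $T=\infty$, then $\lim_{n\to\infty}C_{n,b}(K)=0$ for each $b$. If $T<\infty$, then $\lim_{b\to\infty}C_{n,b}(K)=0$ for each $n$.*

**Proof.** We have

$$C_{n,b}(K)\le\sqrt e\;\mathbb E\,e^{-(\tau-\tau')^2/(2K^2)}=\sqrt{\frac e{2\pi}}\int_{\mathbb R}\big|\mathbb E\,e^{-\mathbf i\alpha\tau/K}\big|^2e^{-\alpha^2/2}\,d\alpha.$$

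By dominated convergence, it suffices to show that $\varphi^b_n=\mathbb E\exp(-\mathbf i\alpha\tau_{n,b})$ tends to $0$ for each real $\alpha\ne0$. Conditioning on the first jump gives $\Delta\varphi_n^b=\mathbf i\alpha m_n\varphi_n^b$ for $1\le n<b$, and also for $n>b$ when $T=\infty$. So for $T=\infty$ the claim is Lemma 3.5.

Let $T<\infty$. The equation at $n=0$ is $\varphi^b_1=(1+\mathbf i\alpha)\varphi^b_0$. Let $\chi$ solve $\Delta\chi_n=\mathbf i\alpha m_n\chi_n$ with $\chi_0=1$ and $\chi_1=1+\mathbf i\alpha$. Then $\varphi_n^b=\varphi^b_0\chi_n$ for $n\le b$. Since $\varphi^b_b=1$, we get $\chi_b\neq0$ and $\varphi_n^b=\chi_n/\chi_b$. As $|\varphi^b_n|\le1$, the sequence $|\chi_n|$ is nondecreasing. By Lemma 3.5 it cannot be bounded, so $\varphi^b_n\to0$ as $b\to\infty$. $\square$

The next lemma connects the chain with the nonlinear problem.

**Lemma 3.7.** *Let $0\le N<i<j$. If $T=\infty$, let $b=N$. If $T<\infty$, let $b>j$. Run independent copies $Y,Z$ of the chain from $i,j$, and let $Q$ be the probability that one of them reaches $b$ before they meet. Then*

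$$\|u_i-u_j\|\le2F_N+DQ+\begin{cases}0,&T=\infty,\\[2pt] D\,\dfrac{t_b-t_i}{t_b-t_N},&T<\infty.\end{cases}\tag{3.6}$$

*Of the two starting points, let $n$ be the one nearer to $b$ and $n'$ the other. Then, with independent passage times and any $K>0$,*

$$Q=\mathbb E\operatorname{sgn}(\tau_{n',b}-\tau_{n,b})\le C_{n,b}(K)+\mathbb P(\tau_{n',n}>K).\tag{3.7}$$

**Proof.** Put $\Psi(k,l)=\|u_k-u_l\|-w_k^N-w_l^N$, and let $\Delta_1,\Delta_2$ act on the first and second variables. For $N<k<l$, choose $x^*$ norming $u_k-u_l$ with $(v_k-v_l,x^*)\ge0$. By (3.1) and (3.4),

$$\Delta_1\Psi(k,l)\ge m_k(v_k,x^*),\qquad\Delta_2\Psi(k,l)\ge-m_l(v_l,x^*).$$

Thus $m_k^{-1}\Delta_1\Psi+m_l^{-1}\Delta_2\Psi\ge0$. The operator on the left is the generator of $(Y,Z)$.

Almost surely $Y$ and $Z$ never jump simultaneously, so $Y<Z$ until they meet. Let $\kappa$ be the first time at which $Y=Z$, or $Y=N$, or $Z=b$. It occurs after finitely many jumps. Along the jump chain of the pair, stopped at $\kappa$, the values of $\Psi$ form a bounded submartingale. Since $\Psi\le D$ everywhere and $\Psi\le0$ on the diagonal,

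$$\Psi(i,j)\le D\,\mathbb P(Y_\kappa\ne Z_\kappa).$$

If $T=\infty$, this probability is $Q$. If $T<\infty$, it is at most $Q$ plus the probability that $Y$ visits $N$ before $b$. Lemma 2.4 now gives (3.6).

Consider the sign of the difference of the two arrival times at $b$. If the chains meet before either arrives, their futures are exchangeable by the strong Markov property, so the sign has conditional mean $0$. Otherwise the nearer chain arrives first and the sign is $1$. This proves the equality in (3.7).

The difference is distributed as $\sigma+S$, where $\sigma$ is a copy of $\tau_{n',n}$ and $S$ is an independent difference of two independent copies of $\tau_{n,b}$. Since $S$ is symmetric,

$$\mathbb E\operatorname{sgn}(\sigma+S)=\mathbb P(S>-\sigma)-\mathbb P(S>\sigma)\le\mathbb P(|S|\le\sigma)\le C_{n,b}(K)+\mathbb P(\sigma>K).\qquad\square$$

We now treat the cases $T=\infty$ and $T<\infty$ separately.

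### 3.1. The case $T=\infty$

In this subsection we assume (F), (H) and $T=\infty$. Thus $G_{ii}=t_i$. The space $X$ is arbitrary unless stated otherwise.

**Lemma 3.8.** *There are nonincreasing null sequences $(\varepsilon_i)$ and, for each $R>0$, $(\varepsilon_i(R))$, such that*

$$\|u_i-u_j\|\le D(1-t_i/t_j)+\varepsilon_i\qquad\text{for }1\le i\le j,\tag{3.8}$$

$$\|u_i-u_j\|\le Dt_j/t_l+\varepsilon_i(R)\qquad\text{for }1\le i\le j\le l\text{ with }W(i,l)\le R.\tag{3.9}$$

**Proof.** We may assume $i<j$. Apply Lemma 3.7 with any $N<i$.

Let $B$ be the event that $Y$ visits $j$ before $N$. Given $B$, the arrival time of $Y$ at $N$ exceeds a copy of $\tau_{j,N}$ that is independent of $Z$. So the sign in (3.7) has conditional mean at most $0$, and

$$Q\le1-\mathbb P(B)=1-\frac{t_i-t_N}{t_j-t_N}\le1-\frac{t_i}{t_j}+\frac{t_N}{t_i}.$$

Hence (3.8) holds with $\varepsilon_i=\min_{N<i}(2F_N+Dt_N/t_i)$.

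Inequality (3.9) is trivial for $j=l$. For $j<l$, Lemma 2.4 and Markov's inequality give

$$\mathbb P(\tau_{j,i}>K)\le\frac{t_j-t_i}{t_l-t_i}+\frac{W(i,l)}K\le\frac{t_j}{t_l}+\frac RK.$$

By (3.6) and (3.7), inequality (3.9) holds with the error term

$$\inf_{N<i,\ K>0}\big(2F_N+DR/K+D\,C_{i,N}(K)\big).$$

This tends to $0$ by Lemma 3.6. Taking suprema over tails makes it nonincreasing. $\square$

Write $\operatorname{osc}(k,l)=\max_{k\le i,j\le l}\|u_i-u_j\|$.

**Lemma 3.9.** *Fix $\eta\in(0,1)$. For $1\le k\le n\le l$,*

$$\rho(u_n)\le2\operatorname{osc}(k,l)+2D\eta+\frac{D+F_0}{\eta^2\sum_{i=k}^lt_im_i}+o(1),$$

*where $o(1)\to0$ as $k\to\infty$, uniformly in $n$ and $l$.*

**Proof.** Let $k'$ be the largest index with $t_{k'}\le(1-\eta)t_k$, and let $l'$ be the smallest index with $(1-\eta)t_{l'}\ge t_l$. Then $k'\to\infty$ as $k\to\infty$. By (3.8),

$$\|u_i-u_n\|\le d:=\operatorname{osc}(k,l)+D\eta+\varepsilon_{k'+1},\qquad k'<i<l'.$$

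If $\rho(u_n)\le2d$, we are done. Otherwise, apply Lemma 2.2 to $\|u_i-J_1u_n\|$ on $[k',l']$ at the index $l$. By (3.3),

$$(\rho(u_n)-2d)\sum_{k'<i<l'}G^{k'l'}_{li}m_i\le D+F_0.$$

For $k\le i\le l$ we have $t_i-t_{k'}\ge\eta t_i$ and $t_{l'}-t_l\ge\eta t_{l'}$. Hence $G^{k'l'}_{li}\ge\eta^2t_i$, and the result follows. $\square$

**Lemma 3.10.** *We have $\liminf\rho(u_n)=0$. If $X$ is uniformly convex, then $\rho(u_n)\to0$.*

**Proof.** By (2.2), $V_n=\sum_{i=1}^nt_im_i$ increases strictly to infinity. For $r\in\mathbb Z$, let

$$k_r=k_r(n)=\min\{k\ge1:V_k\ge V_n+r\}.$$

Then $k_0=n$, and $k_r(n)\to\infty$ for fixed $r$. For $r<r'$ and large $n$,

$$W(k_r,k_{r'})\le r'-r\le\sum_{i=k_r}^{k_{r'}}t_im_i.\tag{3.10}$$

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. Let $\xi_r\in X_{\mathcal U}$ be the class of $(u_{k_r(n)})_n$, and put

$$\gamma_r=\lim\nolimits_{\mathcal U}t_{k_r}/t_n\in[0,\infty],\qquad d(r,r')=\lim\nolimits_{\mathcal U}\operatorname{osc}(k_r,k_{r'})\quad(r<r').$$

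The numbers $\gamma_r$ are nondecreasing, $\gamma_0=1$, and $\|\xi_r-\xi_{r'}\|\le d(r,r')$. Lemmas 3.8 and 3.9, together with (3.10), give

$$d(r,r')\le D(1-\gamma_r/\gamma_{r'})\qquad\text{if }0<\gamma_r\le\gamma_{r'}<\infty,\tag{3.11}$$

$$d(r,r')\le D\gamma_{r'}/\gamma_{r''}\qquad\text{if }r<r'\le0\le r'',\tag{3.12}$$

$$\rho(\xi_r)\le2d(r,r')+2D\eta+\frac{D+F_0}{\eta^2(r'-r)}\qquad\text{if }0<\eta<1.\tag{3.13}$$

We have $d(r,r')\to0$ as $r,r'\to-\infty$. This follows from (3.11) if $\inf\gamma_r>0$, and from (3.12) with $r''=0$ if $\inf\gamma_r=0$. Hence $\xi_r$ has a limit $\xi_-$ as $r\to-\infty$. In (3.13), let $r'\to-\infty$ with $r=2r'$, and then let $\eta\to0$. This gives $\rho(\xi_-)=0$. Since $\liminf_n\rho(u_n)\le\rho(\xi_r)$ for every $r$, the first assertion follows.

Now let $X$ be uniformly convex. As $\mathcal U$ is arbitrary, it suffices to prove $\xi_0\in\mathcal Z_{\mathcal U}$.

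If $\sup\gamma_r=\infty$, then (3.12) gives $d(r,0)=0$ for all $r<0$. So $\xi_0=\xi_-\in\mathcal Z_{\mathcal U}$.

If $\sup\gamma_r<\infty$, then (3.11) and (3.13) show in the same way that $\xi_r\to\xi_+\in\mathcal Z_{\mathcal U}$ as $r\to+\infty$. For $r\ge1$, apply (3.2) to the indices $k_{-r}\le n<k_r$, using (2.1) and (3.10). We obtain

$$\|\xi_0-\zeta\|\le(1-\lambda_r)\|\xi_{-r}-\zeta\|+\lambda_r\|\xi_r-\zeta\|\qquad\text{for all }\zeta\in\mathcal Z_{\mathcal U},$$

where $\lambda_r\in[0,1]$ does not depend on $\zeta$. Let $\lambda$ be a cluster point of $(\lambda_r)$. Taking $\zeta=\xi_-$ and $\zeta=\xi_+$ gives

$$\|\xi_0-\xi_-\|\le\lambda\|\xi_+-\xi_-\|,\qquad\|\xi_0-\xi_+\|\le(1-\lambda)\|\xi_+-\xi_-\|.$$

By Lemma 2.1(1) and (2), $\xi_0=\lambda\xi_++(1-\lambda)\xi_-\in\mathcal Z_{\mathcal U}$. $\square$

The following version of Reich's lemma [18] allows one of the fixed points to lie in an ultrapower.

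**Lemma 3.11.** *Let $X$ be uniformly convex and $\mathcal W$ any ultrafilter. For $\zeta\in\mathcal Z_{\mathcal W}$, $p\in A^{-1}0$ and $s\in[0,1]$, the sequence $b_n=\|su_n+(1-s)\zeta-p\|$ converges.*

**Proof.** For $1\le k<n<l$ and $z\in X$, let $Sz$ be the value at $n$ of the solution on $[k,l]$ with endpoint values $z$ and $u_l$. By Lemma 3.2, $S$ is nonexpansive and $Su_k=u_n$. By (3.2),

$$\|Sz-z\|\le\frac{t_n}{t_l}\|u_l-z\|+W(k,l)\|y\|+F_k\qquad\text{for }y\in Az.$$

Extend $S$ to $X_{\mathcal W}$. By (2.1), $\|S\zeta-\zeta\|\le(t_n/t_l)\|u_l-\zeta\|+F_k$, and likewise for $p$. Choosing $l$ large, we obtain a nonexpansive map $S_{k,n}$ with

$$S_{k,n}u_k=u_n,\qquad\max\{\|S_{k,n}\zeta-\zeta\|,\|S_{k,n}p-p\|\}\le\delta_k:=F_k+1/k.$$

In particular $\|u_n-\zeta\|\le\|u_k-\zeta\|+\delta_k$ for $n>k$, so $d=\lim\|u_n-\zeta\|$ exists.

Choose $n_k>k$ with $b_{n_k}\to\limsup b_n$, and put $z_k=S_{k,n_k}(su_k+(1-s)\zeta)$. Then

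$$\|z_k-u_{n_k}\|\le(1-s)\|u_k-\zeta\|,\qquad\|z_k-\zeta\|\le s\|u_k-\zeta\|+\delta_k.$$

By Lemma 2.1(1), $z_k-su_{n_k}-(1-s)\zeta\to0$. Since $\|z_k-p\|\le b_k+\delta_k$, we get $b_{n_k}\le b_k+o(1)$. Thus $\limsup b_n\le\liminf b_n$. $\square$

We are ready for the main theorem.

**Theorem 3.12.** (cf. [8, Theorems 3.4 and 3.10]) *Let $X$ be uniformly convex and $A$ be $m$-accretive. Assume (F), (H) and $T=\infty$. Then every solution of (1.1) converges weakly to a zero of $A$.*

**Proof.** By Lemmas 3.10 and 2.1(3), every weak subsequential limit of $(u_n)$ is a zero of $A$. Let $p,q$ be two such limits. Since $X$ is reflexive, it suffices to show that $p=q$.

Choose a free ultrafilter $\mathcal U$ along which $u_n\rightharpoonup p$. For $z\in X$, put $\Phi_0(z)=\|z\|$ and

$$\Phi_r(z)=\lim_{n_r,\,\mathcal U}\cdots\lim_{n_1,\,\mathcal U}\Big\|z+\sum_{i=1}^r(u_{n_i}-p)\Big\|.$$

Each $\Phi_r$ is convex and Lipschitz, hence weakly lower semicontinuous, and

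$$\Phi_{r+1}(z)=\lim_{n,\,\mathcal U}\Phi_r(z+u_n-p).$$

The iterated limit is the limit along a product ultrafilter $\mathcal U^r$ on $\mathbb N^r$. Let $\zeta_i\in X_{\mathcal U^r}$ be the class of $(n_1,\dots,n_r)\mapsto u_{n_i}$. Then $\Phi_r(z)=\|z+\sum_{i\le r}(\zeta_i-p)\|$, and $\zeta_i\in\mathcal Z_{\mathcal U^r}$ by Lemma 3.10.

*Lower bound.* Let $r,j\ge0$ be integers and $N=r+j+1$. Put $\zeta=(\zeta_1+\dots+\zeta_r+jq)/(N-1)$, or $\zeta=p$ if $N=1$. By Lemma 2.1(2), $J_1\zeta=\zeta$. Moreover,

$$\Phi_r\big(j(q-p)+u_n-p\big)=N\Big\|\frac1Nu_n+\Big(1-\frac1N\Big)\zeta-p\Big\|.$$

By Lemma 3.11, this has an ordinary limit as $n\to\infty$. Compute that limit along $\mathcal U$, and bound it from below along a subsequence converging weakly to $q$. This gives

$$\Phi_{r+1}\big(j(q-p)\big)\ge\Phi_r\big((j+1)(q-p)\big).$$

Applying this inequality $N$ times yields

$$\Phi_N(0)\ge N\|q-p\|,\qquad N\ge1.\tag{3.14}$$

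*Upper bound.* In $X_{\mathcal U^{2N}}$, let $\xi=\sum_{i\le N}(\zeta_i-p)$ and $\xi'=\sum_{N<i\le2N}(\zeta_i-p)$. Both have norm $\Phi_N(0)$. Using weak lower semicontinuity $N$ times,

$$\|\xi-\xi'\|=\lim_{n_{2N},\,\mathcal U}\cdots\lim_{n_{N+1},\,\mathcal U}\Phi_N\Big(-\sum_{N<i\le2N}(u_{n_i}-p)\Big)\ge\Phi_N(0).$$

Uniform convexity now gives

$$\Phi_{2N}(0)=\|\xi+\xi'\|\le2\big(1-\delta_X(1/2)\big)\Phi_N(0).$$

Hence $2^{-k}\Phi_{2^k}(0)\to0$, and (3.14) forces $p=q$. $\square$

**Corollary 3.13.** *Let $X$ be uniformly convex, $A$ be $m$-accretive, $T=\infty$, and $\sum a_it_i\|f_i\|<\infty$. If $\sum a_ic_i=\infty$ or $\sum(a_it_ic_i)^2=\infty$, then every solution of (1.1) converges weakly to a zero of $A$.*

**Proof.** Either assumption implies (H). For the first, use $G_{ij}\ge t_1=1$. For the second, keep only the terms with $i=j$. $\square$

If all $\theta_i<1$, then $a_i\ge1$, so $\sum c_i=\infty$ implies $\sum a_ic_i=\infty$. Also, $a_it_i$ is the weight denoted $h_i$ in [8]. Thus Corollary 3.13 answers both parts of the open question in [8, Section 4].

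Suppose $X$ is smooth and uniformly convex, with duality mapping $J$, and let $P$ be the nearest point projection onto $A^{-1}0\neq\emptyset$. The operator $A$ satisfies the *convergence condition* [16] if, for bounded sequences $(z_n)$ and $(y_n)$ with $y_n\in Az_n$, the relation $(y_n,J(z_n-Pz_n))\to0$ implies $\liminf\|z_n-Pz_n\|=0$.

**Theorem 3.14.** (cf. [8, Theorems 3.5 and 3.11]) *Let $A$ be $m$-accretive, and assume (F), (H) and $T=\infty$. Every solution of (1.1) converges strongly to a zero of $A$ in each of the following cases:*

1. *$X$ is any Banach space and $J_1$ maps bounded sets to relatively compact sets;*
2. *$X$ is smooth and uniformly convex, and $A$ satisfies the convergence condition.*

**Proof.** In case (1), Lemma 3.10 and compactness give a subsequence converging strongly to a zero. In case (2), a zero exists by Theorem 3.12, and Lemma 3.10 lets us apply the convergence condition to $z_n=J_1u_n$ and $y_n=u_n-z_n$. In both cases $\liminf\operatorname{dist}(u_n,A^{-1}0)=0$.

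Letting $l\to\infty$ in (3.2) gives $\|u_n-p\|\le\|u_k-p\|+F_k$ for $n\ge k$ and $p\in A^{-1}0$. Therefore

$$\|u_n-u_{n'}\|\le2\operatorname{dist}(u_k,A^{-1}0)+2F_k,\qquad n,n'\ge k.$$

So $(u_n)$ is Cauchy, and Lemma 3.4 applies. $\square$

### 3.2. The case $T<\infty$

This case, which includes constant $\theta_i<1$, is not covered by the convergence theorems of [8]. It requires no geometric assumption on $X$.

**Theorem 3.15.** *Let $X$ be any Banach space and $A$ be $m$-accretive. Assume (F), (H) and $T<\infty$. Then every solution of (1.1) converges strongly to a zero $p$ of $A$, and*

$$\|u_n-p\|\le\Big(1-\frac{t_n}T\Big)\|x-p\|+\sum_{i\ge1}G_{ni}a_i\|f_i\|.$$

**Proof.** Fix $N<i<j$. By (3.7), $Q\le C_{j,b}(K)+\mathbb P(\tau_{i,j}>K)$. Let $b\to\infty$ and then $K\to\infty$ in (3.6). Lemma 3.6 gives

$$\|u_i-u_j\|\le2F_N+D\,\frac{T-t_i}{T-t_N}.$$

Hence $(u_n)$ is Cauchy, and its limit $p$ is a zero by Lemma 3.4. For the estimate, take $k=0$, $z=p$ and $y=0$ in (3.2), and let $l\to\infty$. $\square$

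## 4. The homogeneous case

We now show that (H) cannot be weakened, even when $f_i\equiv0$. Identify the Euclidean plane with $\mathbb C$, and let $Az=\mathbf iz$. This operator is $m$-accretive and $A^{-1}0=\{0\}$. The homogeneous problem becomes

$$\Delta\varphi_n=\mathbf im_n\varphi_n\quad(n\ge1),\qquad\sup_n|\varphi_n|<\infty.\tag{4.1}$$

**Lemma 4.1.** *If (H) fails, then (4.1) has a solution for which $|\varphi_n|$ tends to a positive limit.*

**Proof.** By Lemma 2.3, we can choose $N\ge1$ so that $M$ has norm at most $1/4$ in the complex space $\mathcal H=L^2((t_N,T),\omega\,dt)$. For $g\in L^1((t_N,T),\omega\,dt)$, put

$$\mathcal Ig(t)=\int_{\{s\in(t_N,T):\ \omega(s)>\omega(t)\}}g(s)\,ds.$$

Tonelli's theorem and Minkowski's integral inequality give

$$\int_{t_N}^T|\mathcal Ig|\,dt\le\int_{t_N}^T|g|\,\omega\,dt,\qquad\|\mathcal Ig\|_{\mathcal H}\le\frac1{\sqrt2}\int_{t_N}^T|g|\,\omega\,dt.\tag{4.2}$$

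Let $\epsilon=1$ if $T=\infty$, and $\epsilon=-1$ otherwise. By (4.2) and the Cauchy–Schwarz inequality, the map

$$y\mapsto\epsilon\big(\mathcal I(y^2)-\mathbf iM\big)$$

sends the closed ball of radius $1/2$ in $\mathcal H$ into itself, with Lipschitz constant at most $1/\sqrt2$. Let $y$ be its fixed point. Then $y'=-y^2$ between nodes, and $y$ jumps by $\mathbf im_n$ at $t_n$ for $n>N$.

Put $\varphi(t)=\exp\int_{t_N}^ty(s)\,ds$. Between nodes, $\varphi''=(y'+y^2)\varphi=0$. At $t_n$, the slope $\varphi'=y\varphi$ jumps by $\mathbf im_n\varphi(t_n)$. Thus $\varphi_n=\varphi(t_n)$, $n\ge N$, satisfies the recursion in (4.1) for $n>N$. We define $\varphi_{N-1},\dots,\varphi_0$ by solving the recursion backwards.

By (4.2), $\operatorname{Re}y=\epsilon\operatorname{Re}\mathcal I(y^2)$ is integrable on $(t_N,T)$. Hence $|\varphi_n|$ has a finite positive limit. $\square$

**Theorem 4.2.** *For arbitrary positive sequences $(\theta_i)$ and $(c_i)$, the following are equivalent.*

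1. *Condition (H) holds.*
2. *For every uniformly convex $X$, every $m$-accretive $A$, every $x\in X$ and every $(f_i)$ satisfying (F), each solution of (1.1) converges weakly to a zero of $A$.*
3. *Every solution of (4.1) tends to $0$.*

*If (H) fails and (2.2) holds, then (4.1) has a solution with no limit.*

**Proof.** Theorems 3.12 and 3.15 show that (1) implies (2). Statement (3) is a special case of (2), and Lemma 4.1 shows that (3) implies (1). Under (2.2), a limit of the solution in Lemma 4.1 would have to be $0$ by Lemma 3.4, which is impossible. $\square$

**Example 4.3.** Let $\theta_i\equiv\theta\ne1$ and $\vartheta=\min\{\theta,1/\theta\}$. Then $G_{ij}^2m_im_j$ is bounded above and below by positive constant multiples of $\vartheta^{|i-j|}c_ic_j$. So (H) is equivalent to $\sum c_i^2=\infty$. Likewise (F) is equivalent to $\sum\|f_i\|<\infty$. For comparison, when $\theta>1$, [8, Theorem 3.10] requires $\liminf\theta^{-i}c_i>0$.

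**Example 4.4.** Let $\theta_i\equiv1$. By Lemma 2.3, (H) is equivalent to

$$\sum_{n\ge1}n\Big(\sum_{i\ge n}c_i\Big)^2=\infty.$$

For $c_i=i^{-2}(\log(i+1))^{-\beta}$, this holds exactly when $\beta\le1/2$. For $1/2<\beta\le1$ we have $\sum ic_i=\infty$, and (4.1) has a divergent solution. Thus the condition $\sum ic_i=\infty$, used for generalized subdifferentials in [8, Theorem 5.3], does not suffice for general $m$-accretive operators.

## 5. An application to saddle point problems

Let $H_1,H_2$ be real Hilbert spaces. Let $L:H_1\times H_2\to\mathbb R$ be continuous, convex in the first variable and concave in the second. By a theorem of Rockafellar [20],

$$A_L(x,y)=\partial_xL(x,y)\times\partial_y(-L)(x,y)$$

is maximal monotone, hence $m$-accretive. Its zeros are the saddle points of $L$.

**Corollary 5.1.** *Assume (F) and (H), and let $A=A_L$. Then (1.1) has a solution if and only if $L$ has a saddle point. Every solution converges weakly to a saddle point, and strongly if $T<\infty$. If (H) fails, then for $L(x,y)=-xy$ on $\mathbb R\times\mathbb R$ and $f_i\equiv0$ there is a solution that does not converge to a saddle point.*

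**Proof.** The assertions under (H) follow from Remark 3.3 and Theorems 3.12 and 3.15. For $L(x,y)=-xy$ we have $A_L(x,y)=(-y,x)$, so Lemma 4.1 applies. $\square$
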